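\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}

\title{The Spectrum of the $\ell$-Anticommutator of GOE Matrices When $\ell$ Grows With the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\ell$-anticommutator of $\ell$ matrices is the sum of their products in all $\ell!$ orders. We study it for independent $N\times N$ GOE matrices, normalized so that its spectral measure has expected second moment one, and find a transition when $\ell$ has order $N$. If $\ell\to\infty$ and $\ell\le cN$, then in probability the spectral measure converges to the semicircle law and the extreme eigenvalues converge to $\pm2$. If $N^\delta\le\ell\le N^{1-\delta}$ for a fixed $\delta>0$, the local statistics at every fixed bulk energy converge to those of the GOE. Both results extend to the Weyl ordering of an arbitrary real $\ell$-linear form in independent GOE matrices. For $\ell\to\infty$, all expected moments converge to those of the semicircle if and only if $\ell=o(N)$. For $\ell\ge CN$ the normalized matrix is exponentially small with high probability, and as $\ell/N\to\infty$ one eigenvalue carries asymptotically all of the expected second moment. The main tool is a genus expansion that remains useful when planar diagrams no longer dominate.
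\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
A polynomial of fixed degree in independent matrices from the Gaussian Orthogonal Ensemble (GOE) is well understood. Free probability gives its limiting spectral distribution \cite{Voi} and its norm \cite{Sch}. For the anticommutator $AB+BA$ the limit was computed by Nica and Speicher \cite{NS}. Recently Guionnet, Huang and Wang \cite{GHW} proved that a fixed noncomposite self-adjoint polynomial has GOE local statistics at all but finitely many bulk energies.

Motivated by quantization, Bruda, Fang, Marquez, Miller, Prapashtica, Sharan, Son, Waheed and Wang \cite{B+} studied anticommutators of several ensembles, and also the $\ell$-anticommutator
\begin{equation}
\{X_1,\dots,X_\ell\}\ :=\ \sum_{\sigma\in S_\ell}X_{\sigma(1)}\cdots X_{\sigma(\ell)}.
\end{equation}
Up to a constant this is the Weyl ordering of the monomial $x_1\cdots x_\ell$. They gave moment recurrences for fixed $\ell$, and observed numerically that the spectrum keeps spreading as $\ell$ increases. We ask what the spectrum looks like when $\ell$ and the dimension $N$ are both large.

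The methods for fixed degree compare the matrix with its free limit, which is described by planar diagrams. This is also true of quantitative results such as \cite{CGvH}. For words much longer than $\sqrt N$, planar diagrams are a negligible part even of the second moment, an effect familiar in gauge theory \cite{KPSS}. We show that the semicircle law nevertheless holds up to degree proportional to $N$, and that GOE local statistics hold between degrees $N^\delta$ and $N^{1-\delta}$.

Long symmetrized products of Gaussian matrices have appeared in Barvinok's permanent estimators \cite{Bar}. Moore and Russell \cite{MR} estimated the second and fourth moments of those estimators, but did not study the spectrum. For ordinary products of $\ell$ complex Ginibre matrices, exact formulae exhibit a transition in the local statistics when $\ell$ has order $N$ \cite{ABK,LWW}. We know of no such formulae for the $\ell$-anticommutator.

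\subsection{Preliminaries}
Let $\V$ be the space of real symmetric $N\times N$ matrices with $\langle A,B\rangle=\Tr AB$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, $\one$ for the identity matrix, and $\Id$ for the identity operator on $\V$. A \textbf{GOE matrix} is a standard Gaussian vector of $\V$; this is the convention of \cite{B+} divided by $\sqrt2$.

\begin{definition}
Let $X_1,\dots,X_\ell$ be independent GOE matrices and $S=\{X_1,\dots,X_\ell\}$. The \textbf{normalized $\ell$-anticommutator} is
\begin{equation}
H\ =\ H(X_1,\dots,X_\ell)\ :=\ \big(N^{-1}\E\Tr S^2\big)^{-1/2}\,S.
\end{equation}
Its eigenvalues are $\lambda_1\le\dots\le\lambda_N$, and its \textbf{empirical spectral measure} is $N^{-1}\sum_a\delta_{\lambda_a}$.
\end{definition}

The semicircle law has density $\rho(E)=\sqrt{4-E^2}/2\pi$ on $[-2,2]$. The bulk limit of the GOE is the point process $\mathrm{Sine}_1$, taken with intensity $1/\pi$. Throughout, $\ell=\ell(N)$. Constants $c,C$ may depend on fixed parameters but not on $N$ or $\ell$, and $f\prec g$ means $|f|\le C(\log N)^Cg$.

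We use Wick's formula, Hoeffding's inequality with and without replacement \cite{Hoe}, and the noncommutative Khintchine inequality \cite[\S9.8]{Pis}. The last states that for symmetric $d\times d$ matrices $A_i$, $d\ge2$, and independent signs or standard Gaussians $\xi_i$, the $L^r$ norm of $\|\sum\xi_iA_i\|$ is at most $C_r\sqrt{\log d}\,\|\sum A_i^2\|^{1/2}$. We also use the following two theorems.

\begin{proposition}[{\cite[Theorem 2.10]{BBvH}}]\label{BBvH}
Let $Z_N$ be centered Gaussian vectors of $\V$ such that $\|\E Z_N^2-\one\|\to0$ and the covariance operator of $Z_N$ has norm $o((\log N)^{-3})$. Then almost surely $\|Z_N\|\to2$ and the empirical spectral measure converges to the semicircle law.
\end{proposition}

\begin{proposition}[{\cite[Theorem 1.9]{BH}}]\label{BH}
Let $s_N(\zeta)=b_N+\sum_{a\le N}(x_a-\zeta)^{-1}$, with $b_N\in\R$ and random real $x_a$. Suppose that for every $r\ge1$, uniformly for $\zeta_1,\dots,\zeta_r$ in compact subsets of $\mathbb C\setminus\R$,
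\begin{equation}\label{microloop}
\E\Big[(s_N'+s_N^2+1)(\zeta_1)\prod_{j=2}^rs_N(\zeta_j)
+2\sum_{j=2}^r\sum_a\frac{\prod_{i\ne1,j}s_N(\zeta_i)}{(x_a-\zeta_1)(x_a-\zeta_j)^2}\Big]\ \longrightarrow\ 0 .
\end{equation}
Then $\sum_a\delta_{x_a}$ converges in distribution to $\mathrm{Sine}_1$ in the vague topology.
\end{proposition}

\subsection{Results}
We begin with the expected moments, for which the threshold is exact.

\begin{theorem}\label{Tmoments}
Let $N,\ell\to\infty$. All the expected moments $N^{-1}\E\Tr H^r$ converge to those of the semicircle law if and only if $\ell=o(N)$.
\end{theorem}

The spectrum remains semicircular even after the high moments have diverged.

\begin{theorem}\label{Tglobal}
There is an absolute constant $c_0>0$ with the following property. If $\ell\to\infty$ and $\ell\le c_0N$, then in probability the empirical spectral measure of $H$ converges weakly to the semicircle law, $\lambda_1\to-2$ and $\lambda_N\to2$. Moreover $\E\|H\|^2/\E\Tr H^2\to0$.
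\end{theorem}

Our main result is universality on the scale of the eigenvalue spacing.

\begin{theorem}\label{Tlocal}
Fix $\delta\in(0,1/2)$ and $E\in(-2,2)$. If $N^\delta\le\ell\le N^{1-\delta}$, then the point process $\sum_a\delta_{\pi\rho(E)N(\lambda_a-E)}$ converges in distribution to $\mathrm{Sine}_1$ in the vague topology.
\end{theorem}

The linear range in Theorem \ref{Tglobal} is optimal up to the constant. Far beyond it, the second moment is carried by one outlying eigenvalue, a \emph{blip} in the terminology of \cite{B+}.

\begin{theorem}\label{Tblip}
There is an absolute constant $C_0$ such that $\E\|H\|\le e^{-\ell/5}$ whenever $\ell\ge C_0N$. If $\ell/N\to\infty$, then $\E\|H\|^2/\E\Tr H^2\to1$.
\end{theorem}

The second assertion concerns mean squares. By the first, these are carried by rare events, so it does not describe a typical sample.

Finally, the monomial may be replaced by any multilinear form. Let $P\in\R^{d_1}\otimes\dots\otimes\R^{d_\ell}$ have $|P|=1$, let $X_{i,j}$ be independent GOE matrices, and put
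\begin{equation}
H_P\ :=\ \sum_{j_1,\dots,j_\ell}P_{j_1\cdots j_\ell}\,H(X_{1,j_1},\dots,X_{\ell,j_\ell}).
\end{equation}
Examples are the normalized Weyl orderings of the determinant and the permanent of an $\ell\times\ell$ array.

\begin{theorem}\label{Tforms}
Theorems \ref{Tglobal} and \ref{Tlocal} hold for $H_P$, in the same ranges of $\ell$, for every sequence of dimensions $d_i$ and unit tensors $P$.
\end{theorem}

In Section \ref{Smoments} we show that, in the Wick expansion, all but boundedly many of the matrices $X_i$ pair the copies of $H$ in the same way. We sum over this common part to all genera and apply Euler's formula only to what is left. Sections \ref{Sglobal} and \ref{Slocal} apply the expansion to the conditional covariances of $H$. Section \ref{Sblip} proves Theorem \ref{Tblip}, and Section \ref{Sforms} proves Theorem \ref{Tforms}. Appendix \ref{App} treats the planar range $\ell\le N^{\delta_0}$, where $\delta_0>0$ is a small absolute constant. By passing to subsequences, we may therefore assume $\ell\ge N^{\delta_0}$ in the proofs of Theorems \ref{Tmoments} and \ref{Tglobal}.

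\section{Limiting Expected Moments of the $\ell$-Anticommutator}\label{Smoments}

\subsection{The Symmetrized Trace}
Define a symmetric tensor $K_n\in\V^{\otimes n}$ by
\[
K_n(A_1,\dots,A_n)\ =\ \frac1{n!}\sum_{\sigma\in S_n}\Tr(A_{\sigma(1)}\cdots A_{\sigma(n)}),\qquad \kappa_n\ =\ |K_n|^2 .
\]
Then $H=\sqrt{N/\kappa_{\ell+1}}\,K_{\ell+1}(\,\cdot\,,X_1,\dots,X_\ell)$.

We regard $K_n$ as an element of $(\R^N)^{\otimes2n}$, with two index slots for each matrix. A perfect matching $\alpha$ of the slots defines a product $\delta_\alpha$ of Kronecker deltas. We have $\langle\delta_\alpha,\delta_{\alpha'}\rangle=N^{\#(\alpha,\alpha')}$, where $\#$ counts the loops of $\alpha\cup\alpha'$. Call $\alpha$ \textbf{cyclic} if it joins the $n$ matrices in a single cycle. Then $K_n$ is the average of $\delta_\alpha$ over cyclic $\alpha$. Each cyclic matching for $n+1$ matrices arises exactly once by inserting the new matrix, in one of two orientations, into one of the $n$ pairs of a cyclic matching for $n$.

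\begin{lemma}\label{Lnorm}
Let $D_n=\prod_{i=0}^{n-1}\frac{N+2i}{1+2i}$, so that $1\le D_n\le\binom{N+n}{N}$. If $v$ is uniform on the unit sphere of $\R^N$, then $0\le K_n\le nD_n\,\E v^{\otimes2n}$ entrywise. Moreover
\[
D_n\ \le\ \kappa_n\ \le\ n^2D_n,\qquad \kappa_{n+1}\ \ge\ \frac{N}{2n}\,\kappa_n .
\]
\end{lemma}

\begin{proof}
By Wick's formula, the average of $\delta_\alpha$ over all matchings is $K_n^*=D_n\E v^{\otimes2n}$. The proportion of cyclic matchings is $\prod_{i=1}^{n-1}\frac{2i}{2i+1}\ge1/n$, so $K_n\le nK_n^*$. Since $\langle\delta_\alpha,v^{\otimes2n}\rangle=1$, we have $\langle K_n,K_n^*\rangle=|K_n^*|^2=D_n$. This gives the upper bound on $\kappa_n$ and, by Cauchy--Schwarz, the lower bound.

For the last inequality, insert a new matrix at random in both $\alpha$ and $\alpha'$. With probability at least $1/2n$, the same new slot is attached to the same old slot in both. This creates one additional loop.
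\end{proof}

In particular, up to powers of $\ell$, the second moment $N^{-1}\E\Tr S^2$ exceeds its planar value $\ell!(N/2)^\ell$ by the factor $\prod_{i\le\ell}(1+2i/N)$. The next lemma shows that this factor cancels after normalization.

\begin{lemma}\label{Ldipole}
Fix $r\ge1$ and let $2r\le n\le N$. The form
\[
\Psi_r(A_1,\dots,A_r;B_1,\dots,B_r)\ =\ \kappa_n^{-1}\big\langle K_n(A_1,\dots,A_r,\cdot),\,K_n(B_1,\dots,B_r,\cdot)\big\rangle
\]
is a nonnegative combination of products of traces in which each argument occurs once. A product of $v$ traces has coefficient $\prec(Nn)^{-r}(n/N)^v$.
\end{lemma}

\begin{proof}
Put $n'=n-r$. Sample independent uniform cyclic matchings $\alpha,\alpha'$ for the $n'$ contracted matrices. Then insert the $A_i$ into $\alpha$ and the $B_i$ into $\alpha'$ at random. A loop that receives some arguments contributes a trace in place of the factor $N$. Let $L$ be the largest number of pairs of $\alpha$ in one loop. The probability that exactly $v$ loops receive arguments is at most $Cn^v(L/n)^{2r}$. Hence the coefficient is at most
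\[
C\,n^{-2r}(n/N)^v\,\frac{\kappa_{n'}}{\kappa_n}\,\widetilde\E L^{2r},
\]
where $\widetilde\E$ weights pairs of cyclic matchings in proportion to $N^{\#(\alpha,\alpha')}$. Lemma \ref{Lnorm} gives $\kappa_{n'}/\kappa_n\le(2n/N)^r$, so it remains to show $\widetilde\E L^{2r}\prec1$.

First use the same weights on all pairs of matchings. Fix $\alpha$ and reveal $\alpha'$ along a loop. When $2t$ slots remain unmatched, the loop closes at the next step with probability $N/(N+2t-2)\ge1/3$. So $L>y$ has probability at most $n(2/3)^y$ for integer $y$. Restricting to cyclic matchings multiplies probabilities by at most $n^2D_{n'}/\kappa_{n'}\le n^2$. Thus $\widetilde\E L^{2r}\le C(\log N)^{2r}$.
\end{proof}

\subsection{Assignments and Their Weights}
Write $X_i\otimes X_i=\Id+(X_i\otimes X_i-\Id)$ in the operator $H\otimes H$ on $\V$ and expand. This gives $H\otimes H=\sum_{I\subseteq[\ell]}\Gamma^I$, where $\Gamma^I$ uses the centered term exactly for $i\in I$. Given the matrices other than $X_i$, the matrix $H$ is centered Gaussian with covariance
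\begin{equation}
\Gamma_i\ =\ \sum_{I\not\ni i}\Gamma^I .
\end{equation}
The unconditional covariance is $\Gamma^\emptyset=N\Psi_1$, which has trace $N$. For $\ell<N$, Lemma \ref{Ldipole} therefore gives
\begin{equation}\label{cov}
\Gamma^\emptyset\ =\ \frac{2(1-\theta)}{N+1}\Id+\theta\,\one\otimes\one,\qquad 0\le\theta\prec\ell/N^2 .
\end{equation}

For a self-adjoint operator $\Delta$ on $\V$, with eigenvalues $\mu_a$ and orthonormal eigenvectors $A_a$, put $\M(\Delta)=\sum_a\mu_aA_a^2$. The map $\M$ is linear and preserves positivity. If $\Delta$ is the covariance of a centered random matrix $Z$, then $\M(\Delta)=\E Z^2$.

\begin{definition}
Fix $p,q\ge1$ and put $m=pq$. Arrange $2m$ vertices in $q$ \textbf{rows} of length $2p$. The pairs of consecutive vertices in a row are alternately \textbf{blocks} and \textbf{links}, beginning and ending with a block. The $m$ blocks form a pairing $\B$. An \textbf{assignment} is a sequence $\pi=(\pi_1,\dots,\pi_\ell)$ of pairings of the vertices.

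To define the \textbf{weight} $W(\pi)\ge0$, place at each vertex a copy of $\sqrt{N/\kappa_{\ell+1}}K_{\ell+1}$, with legs numbered $0,\dots,\ell$. Contract the legs $i\ge1$ along $\pi_i$ and the legs $0$ along the links. Feed the legs $0$ at the $2q$ row ends, in order, into the \textbf{root} $\Tr(A_1\cdots A_{2q})$.
\end{definition}

If $\Delta=\sum_Ih(I)\Gamma^I$ for a real function $h$, then Wick's formula gives
\begin{equation}\label{wick}
\E\Tr\M(\Delta^p)^q\ =\ \sum_\pi W(\pi)\prod_{\beta\in\B}h\big(\{i:\beta\notin\pi_i\}\big).
\end{equation}
Indeed, each block represents one factor $\Delta$. The term $\Id$ joins its two legs $i$, while the centered term forbids them to be paired together. For $h\equiv1$ and $p=1$, the left side is $\E\Tr H^{2q}$.

We first show that only nearly constant assignments matter.

\begin{lemma}\label{Lfew}
For each $m$ there are $c_m,C_m>0$ with the following property. For every fixed $J$, if $\ell\le c_mN$, then the assignments in which no pairing occurs at least $\ell-J$ times have total weight $O(N^{C_m}\ell^{-J})$.
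\end{lemma}

\begin{proof}
Let $Q$ be the Gram matrix of $2m$ independent uniform unit vectors. For a pair $f=\{r,s\}$ put $y_f=Q_{rs}^2$, and for a pairing $M$ put $y_M=\prod_{f\in M}y_f$. Apply the entrywise bound of Lemma \ref{Lnorm} at every vertex, and then bound the factors from the links and the root by $1$. This gives
\[
W(\pi)\ \le\ N^CD_\ell^m\,\E\prod_iy_{\pi_i}.
\]
The off-diagonal entries of $Q$ have density at most $N^C(\det Q)^\nu$, where $\nu=(N-2m-1)/2$ \cite[\S5.1]{Mui}. Let $\varphi(a)=\max_{0\le t\le1}(1-t)^\nu t^a$; the maximum is at $t=a/(\nu+a)$. We have $D_\ell^{-1}=\E Q_{12}^{2\ell}\ge N^{-C}\varphi(\ell)$, by integrating over an interval of length $1/N$ at the maximizing value of $Q_{12}$. It thus suffices to prove, for every $Q$, that
\begin{equation}\label{sup}
(\det Q)^\nu\sum_\pi\prod_iy_{\pi_i}\ =\ O\big(\ell^{-J}\varphi(\ell)^m\big),
\end{equation}
where the sum is over the assignments in the statement. Fix a small $\varepsilon=\varepsilon(m)>0$.

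\emph{Assignments in which some $M$ occurs $\ell-j$ times, with $J<j\le\varepsilon\ell$.} Let $Q_M$ be the block diagonal part of $Q$ along $M$, and put $t_M=\sum_{f\notin M}y_f$. The matrix $Q_M^{-1/2}(Q-Q_M)Q_M^{-1/2}$ has trace zero, eigenvalues in $[-1,m]$, and squared Euclidean norm at least $t_M/2$. Since $\log(1+t)\le t-ct^2$ on this interval,
\[
\det Q\ \le\ e^{-ct_M}\prod_{f\in M}(1-y_f).
\]
If a pairing $M'$ has $r\ge2$ pairs outside $M$, it follows that
\[
(\det Q)^\nu y_M^{\ell-j}y_{M'}^j\ \le\ \varphi(\ell)^{m-r}\varphi(\ell-j)^r\sup_{t\ge0}t^{rj}e^{-c\nu t}\ \le\ \varphi(\ell)^m(Cj/\ell)^{rj}.
\]
Here we used $\varphi(\ell-j)\le(CN/\ell)^j\varphi(\ell)$. For given $M$ and $j$, the sum of $\prod_i y_{\pi_i}$ is at most $(C\ell/j)^j\max_{M'\ne M}y_M^{\ell-j}y_{M'}^j$. Its contribution to \eqref{sup} is thus at most $\varphi(\ell)^m(Cj/\ell)^j$. For small $\varepsilon$, the sum over $J<j\le\varepsilon\ell$ satisfies \eqref{sup}.

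\emph{Assignments in which every pairing occurs fewer than $(1-\varepsilon)\ell$ times.} Let $R(y)$ be their sum and put $t=m^{-1}\sum_fy_f$. We claim that $R(y)\le(\vartheta t^m)^\ell$ for some $\vartheta=\vartheta(m)<1$. By homogeneity take $t=1$. View $y$ as a symmetric matrix with zero diagonal. Then
\[
\Big(\sum_My_M\Big)^2\ \le\ \operatorname{per}y\ \le\ \prod_r\sum_sy_{rs}\ \le\ 1,
\]
since the left side is the part of the permanent coming from permutations with only even cycles. Equality throughout forces all row sums to be $1$ and each column to have one nonzero entry, so $y$ is the indicator of a pairing. In a small neighborhood of the indicator of $M$,
\[
R(y)\ \le\ 2^\ell\Big(\sum_{M'\ne M}y_{M'}\Big)^{\varepsilon\ell}\ \le\ 2^{-\ell}.
\]
Outside these neighborhoods $\sum_My_M\le\vartheta<1$ by compactness. This proves the claim.

The off-diagonal part of $Q$ has squared norm $2mt$. So $\det Q\le e^{-ct}$ always, and for any $\eta>0$ we have $\det Q\le e^{-(1-\eta)mt}$ when $t\le t_0(\eta)$. Therefore
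\[
(\det Q)^\nu R(y)\ \le\ \vartheta^\ell\Big(\frac{\ell}{e(1-\eta)\nu}\Big)^{m\ell}+C^\ell e^{-ct_0\nu},
\qquad\text{while}\qquad \varphi(\ell)\ \ge\ \Big(\frac{\ell}{e(\nu+\ell)}\Big)^\ell .
\]
Choose $\eta$ and then $c_m$ small. The contribution to \eqref{sup} is then at most $2e^{-c\ell}\varphi(\ell)^m$.
\end{proof}

\subsection{Genus Expansion Around a Dominant Pairing}\label{Sgenus}
Assume $N^\delta\le\ell\le c_mN$ for some fixed $\delta>0$, and $|h|\le1$. By Lemma \ref{Lfew} with $J$ large, we may restrict \eqref{wick} to assignments with $\pi_i=M$ for all but $j\le J$ indices $i$. The error is smaller than any prescribed power of $N$. There are $O(\ell^j)$ such assignments for each $j$.

\begin{definition}
The pairs of $M$ are \textbf{dipoles}. A pair of $\pi_i\setminus M$, labeled by $i$, is a \textbf{defect edge}. We write $k$ for the number of defect edges, $b$ for the number of blocks not in $M$, and $d$ for the number of links in $M$. The multigraph $G$ has the dipoles and the root as its nodes. Its edges are the $k$ defect edges, the $m-q$ links, and the $2q$ edges to the root.
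\end{definition}

Note that $k\ge2j$, and that the only loops of $G$ are the $d$ links in $M$. The graph $G$ is connected if $p=1$, or if every block belongs to some $\pi_i$.

Apply Lemma \ref{Ldipole} to each dipole, with the legs $0$ and the legs on defect edges as arguments. A choice of one product of traces at every dipole splits each dipole into nodes, one per trace. Call the resulting graph $\widetilde G$ a \textbf{splitting}. Let $V$ be its number of nodes other than the root, let $\gamma$ be its number of components not containing the root, and put
\[
x\ =\ V-\gamma-m .
\]
The two graphs have the same edges. If $G$ is connected, then $x$ is the codimension of the cycle space of $\widetilde G$ in that of $G$, over $\mathbb F_2$. In particular $x\ge0$.

Let $V_0$ count the non-root nodes in the component of the root, and let $V_1,\dots,V_\gamma$ be the sizes of the other components. A component with one node contains a loop, so
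\begin{equation}\label{nodes}
V-2\gamma\ \ge\ V_0+\sum_{i=1}^\gamma(V_i-2)_+-d .
\end{equation}

\begin{lemma}\label{Lgenus}
We have $W(\pi)\prec\max_{\widetilde G}N^{1+q-m}(\ell/N)^{2x}\,\ell^{-(V-2\gamma-m+k)}$.
\end{lemma}

\begin{proof}
The number of terms is bounded. The dipoles have $2m+2k$ arguments in total, so the coefficient of a term is $\prec(N\ell)^{-m-k}(\ell/N)^V$. The contraction of the traces is an average of $N^F$ over ribbon structures on $\widetilde G$, where $F$ is the number of faces. Euler's formula gives $F\le2(\gamma+1)-(V+1)+(m+q+k)$. Multiplying the two bounds proves the lemma.
\end{proof}

When $p=1$, every dipole is adjacent to the root and there are no links. So $V-2\gamma\ge m=q$, and
\begin{equation}\label{pone}
W(\pi)\ \prec\ N\ell^{-k}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{Tmoments}]
Odd moments vanish by symmetry. Suppose $N^{\delta_0}\le\ell\le c_mN$. By \eqref{pone} and $k\ge2j$, the nonconstant assignments contribute $\prec1/\ell$ to $N^{-1}\E\Tr H^{2m}$. The constant assignments give the same moment of a Gaussian matrix with covariance \eqref{cov}. That matrix is $\sqrt{(2+o(1))/N}$ times a GOE matrix, plus an independent Gaussian multiple of $\one$ with variance $o(1)$. Thus the $2m$th moment converges to that of the semicircle. If $\ell=o(N)$, this applies to every $m$.

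Conversely, suppose $\ell\ge\tau N$ along a subsequence, with $\tau>0$. Lemma \ref{Lnorm} gives $\kappa_{\ell+1}\le C_\tau^\ell$. The conditional expectation of $H_{11}$ given all the entries $(X_i)_{11}$ is $\sqrt{N/\kappa_{\ell+1}}\prod_i(X_i)_{11}$. By Jensen's inequality,
\[
N^{-1}\E\Tr H^{2m}\ \ge\ N^{-1}\E H_{11}^{2m}\ \ge\ \big((2m-1)!!/C_\tau^m\big)^\ell ,
\]
which diverges for a large fixed $m$.
\end{proof}

\section{Limiting Spectral Distribution and Extreme Eigenvalues}\label{Sglobal}

When $\ell$ is proportional to $N$, only finitely many moments stay bounded. We therefore condition on $X_1,\dots,X_{\ell-1}$ and use a few moments to control the covariance $\Gamma_\ell$.

\begin{lemma}\label{Lcond}
For each fixed even $q$ there is $c>0$ such that, for $N^{\delta_0}\le\ell\le cN$,
\[
\E\Tr\big(\M(\Gamma_\ell)-\one\big)^q\ \prec\ N\ell^{-q/2},\qquad \E\Tr\M(\Gamma_\ell^2)^2\ \prec\ N^{-1}.
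\]
\end{lemma}

\begin{proof}
By \eqref{cov}, $\M(\Gamma^\emptyset)=\one$. For the first bound use \eqref{wick} with $p=1$ and with $h$ the indicator that $\ell\notin I$ and $I\ne\emptyset$. Every block belongs to $\pi_\ell$ and is absent from some $\pi_i$. Whether or not it lies in $M$, both of its vertices thus meet a defect edge. So $k\ge q$, and $\ell^{j-k}\le\ell^{-k/2}\le\ell^{-q/2}$. Now apply \eqref{pone}.

For the second bound take $p=q=2$ and let $h$ be the indicator that $\ell\notin I$. Then $\pi_\ell=\B$ supplies $b$ defect edges. Each other index with $\pi_i\ne M$ supplies at least two, which outweighs its $O(\ell)$ choices. By Lemma \ref{Lgenus} and \eqref{nodes}, the sum is $\prec\max N^{-1}\ell^{-(V_0+b-d-4)}$. There are four row ends. A dipole containing two of them is neither a block nor a link, and only $b-d$ dipoles are neither. Hence $V_0\ge4-(b-d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tglobal}]
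Fix an even $q>4/\delta_0$, and choose $c_0\le c_2$ so that Lemma \ref{Lcond} applies. By Markov's inequality, with probability tending to one,
\[
\|\M(\Gamma_\ell)-\one\|=o(1),\qquad\|\M(\Gamma_\ell^2)\|\le N^{-1/3}.
\]
Write $\Gamma_\ell=\Gamma'+\Gamma''$, where $\Gamma'$ is the spectral part with eigenvalues at most $N^{-1/4}$. Conditionally, $H=H'+H''$ for Gaussian matrices with these covariances. Since $0\le\Gamma''\le N^{1/4}\Gamma_\ell^2$, we have $\|\M(\Gamma'')\|\le N^{-1/12}$. The noncommutative Khintchine inequality gives $\|H''\|\to0$ in probability.

Also $\|\M(\Gamma')-\one\|=o(1)$ and $\|\Gamma'\|\le N^{-1/4}$. Every subsequence has a further subsequence on which these bounds hold eventually, almost surely, and there Proposition \ref{BBvH} applies conditionally to $H'$. This proves the semicircle law and $\|H\|\to2$, which together locate both extreme eigenvalues. Finally, the proof of Theorem \ref{Tmoments} with $m=2$ gives $\E\|H\|^2\le(\E\Tr H^4)^{1/2}=O(\sqrt N)$, whereas $\E\Tr H^2=N$.
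\end{proof}

\section{Local Statistics of the Bulk}\label{Slocal}

In this section $N^\delta\le\ell\le N^{1-\delta}$. Put
\[
\overline\Gamma\ =\ \frac1\ell\sum_i\Gamma_i\ =\ \sum_I(1-|I|/\ell)\,\Gamma^I .
\]
Let $Z$ be a smooth bounded map from $\V$ to its complexification, with bounded derivative $DZ$. Gaussian integration by parts in $X_i$, averaged over $i$, gives
\begin{equation}\label{stein}
\E\langle H,Z(H)\rangle\ =\ \E\Tr_\V\big(\overline\Gamma\,DZ(H)\big).
\end{equation}
So $\overline\Gamma$ is a Stein kernel, the standard one for a Wiener chaos \cite{NP}. We show that it is close to the GOE covariance on all the matrices $w(u,v)=(uv^T+vu^T)/2$ simultaneously. Because the bound is uniform, it applies to the eigenvectors of $H$ without any information about them.

\subsection{Flatness of the Stein Kernel}

\begin{proposition}\label{Pflat}
Let $\epsilon=\sup|\langle w,(N\overline\Gamma-2\Id)w\rangle|$, the supremum being over $w=w(u,v)$ with $|u|=|v|=1$. There is $c=c(\delta)>0$ such that $\E\epsilon^r=O(N^{-cr})$ for every fixed $r\ge1$.
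\end{proposition}

The main step concerns $\Delta=N\sum_{|I|\ge2}(1-|I|/\ell)\Gamma^I$.

\begin{lemma}\label{Lflat}
Fix an even $p\ge384/\delta^2$. For every fixed $q$ we have $\E\Tr\M(\Delta^p)^q\prec N^{1-\delta q/2}$.
\end{lemma}

\begin{proof}
Apply \eqref{wick} to $\Delta/N$, and consider a contributing assignment as in Section \ref{Sgenus}. A block in $M$ is absent from at least two of the $\pi_i$. A block not in $M$ belongs to at least one $\pi_i$, and its factor $h$ is at most $J/\ell$. In particular $G$ is connected. By Lemma \ref{Lgenus}, it suffices to bound
\begin{equation}\label{term}
N^{1+q}(\ell/N)^{2x}\ell^{-s},\qquad s\ =\ V-2\gamma-m+k+b-j ,
\end{equation}
for each splitting. We shall prove
\begin{equation}\label{two}
s\ge q\qquad\text{and}\qquad s\ge p(q-x)/48 .
\end{equation}
These imply the lemma. If $x\ge(1-\delta/4)q$, the first bounds \eqref{term} by $N(\ell/N)^qN^{\delta q/2}\le N^{1-\delta q/2}$. Otherwise the second gives $\ell^{-s}\le N^{-2q}$.

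\emph{Step 1: the first inequality.} Call a dipole \textbf{long} if it is neither a block nor a link. There are $b-d$ long dipoles. The union $\B\cup M$ consists of common pairs and, say, $t$ alternating cycles. Each alternating cycle contains a long dipole, because blocks and links form paths. Call a long dipole a \textbf{cap} if it is the only one on its cycle, and let $a$ count the other long dipoles. Then $b-d-t\ge a/2$.

We claim that $k-j\ge m-t$. Consider the graph formed by the dipoles and the defect edges. The defect edges with a given label form a union of cycles, each of length at least two; choose one cycle for each of the $j$ labels. Suppose a component has $m'$ dipoles, $k'$ edges and $j'$ chosen cycles. The cycles are edge-disjoint, so $k'-j'\ge m'-1$. If all its dipoles are blocks, then each has degree at least four, and $k'-j'\ge k'/2\ge m'$. Any other component contains all the dipoles of an alternating cycle, since every block outside $M$ is a defect edge. There are at most $t$ such components, which proves the claim.

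Together with \eqref{nodes}, this gives
\begin{equation}\label{cost}
s\ \ge\ V_0+\sum_{i=1}^\gamma(V_i-2)_++a/2 .
\end{equation}
Each node other than the root meets at most two of the $2q$ root edges. Hence $s\ge V_0\ge q$.

\emph{Step 2: the second inequality.} Associate to each row its two root edges, its links, and one defect edge along each of its blocks outside $M$. Call these \textbf{row edges}. The rows give $q$ edge-disjoint closed trails in $G$, which span a $q$-dimensional subspace of its cycle space. This subspace meets the cycle space of $\widetilde G$ in dimension at least $q-x$. So at least $q-x$ rows are \textbf{unbroken}, meaning that each of their edges lies on a cycle of $\widetilde G$ made of row edges.

Call a non-root node \textbf{costly} if it lies in the component of the root, lies in a component with at least three nodes, or comes from a long dipole that is not a cap. A dipole carries at most four ends of row edges. By \eqref{cost}, the number of row edges meeting a costly node is therefore at most
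\[
4V_0+12\sum_i(V_i-2)_++4a\ \le\ 12s .
\]

Now take an edge of an unbroken row that meets no costly node. It lies on a cycle of row edges in a component with at most two nodes. So either it is a loop, or it is one of two parallel row edges joining dipoles that are blocks, links or caps. Each such dipole consists of the two ends of an interval in a row, and $M$ pairs the interior vertices of a cap by links. Two of these intervals are thus disjoint unless one is a link inside a cap. Row edges join consecutive vertices. Hence parallel row edges of this kind occur only between a cap spanning four vertices and the link inside it.

Consider the $2p-1$ consecutive pairs of an unbroken row. We have shown that each gives a row edge meeting a costly node, unless it belongs to $M$ or lies in the interval of a four-vertex cap. The exceptions come in runs of length at most three. So the row has at least $\lfloor(2p-1)/4\rfloor\ge p/4$ edges meeting costly nodes. Thus $12s\ge(q-x)p/4$, which completes \eqref{two}.
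\end{proof}

\begin{proof}[Proof of Proposition \ref{Pflat}]
Note that $w$ has trace norm at most $1$. We treat the terms of $N\overline\Gamma$ according to $|I|$.

For $I=\emptyset$, \eqref{cov} gives $\langle w,(N\Gamma^\emptyset-2\Id)w\rangle\prec\ell/N$.

For $I=\{i\}$, the quantity $N\langle w,\Gamma^Iw\rangle$ is $N^2\Psi_2(w,X_i;w,X_i)$ minus its mean. Put $Y_i=X_i/\sqrt N$. By Lemma \ref{Ldipole}, this is a combination of centered products of $v$ traces in $w,w,Y_i,Y_i$, with coefficients $\prec\ell^{-1}(\ell/N)^{v-1}$. Uniformly in $w$, each centered product is at most
\[
C\big(1+\|Y_i\|^2+(\Tr Y_i)^2+|\Tr Y_i^2-\E\Tr Y_i^2|\big)
\]
in absolute value, and this has bounded moments. After summing over $i$, the terms with $v\ge2$ contribute $\prec\ell/N$ in $L^r$. The terms with $v=1$ are $\Tr(w^2Y_i^2)$ and $\Tr(wY_iwY_i)$. These are quadratic forms of operators on $\V$ with norm at most $\|Y_i\|^2$. By symmetrization and the noncommutative Khintchine inequality, the averages over $i$ of the centered operators have norm $\prec\ell^{-1/2}$ in $L^r$.

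For $|I|\ge2$, write $\Delta=\sum_a\mu_aA_a\otimes A_a$. By Jensen's inequality,
\[
|\langle w,\Delta w\rangle|^p\ \le\ \sum_a\mu_a^p(u^TA_av)^2\ \le\ \sum_a\mu_a^p\,u^TA_a^2u\ \le\ \|\M(\Delta^p)\| .
\]
Lemma \ref{Lflat} now gives $\E\sup_w|\langle w,\Delta w\rangle|^{pq}=O(N^{-\delta q/4})$ for every fixed $q\ge8/\delta$. Since $p$ does not depend on $q$, the proposition follows.
\end{proof}

\subsection{The Loop Equations}

\begin{proof}[Proof of Theorem \ref{Tlocal}]
Let $u_a$ be orthonormal eigenvectors of $H$, and put
\[
w_{ab}=w(u_a,u_b),\quad g_a(z)=\frac1{\lambda_a-z},\quad \sm(z)=\frac1N\sum_ag_a(z),\quad \Lambda=1+\frac1N\sum_a|g_a(E+\mathrm i/N)| .
\]
By the definition of $\epsilon$,
\begin{equation}\label{flat}
N\langle w_{ab},\overline\Gamma w_{ab}\rangle=1+\delta_{ab}+O(\epsilon),\qquad N\langle w_{aa},\overline\Gamma w_{bb}\rangle=2\delta_{ab}+O(\epsilon).
\end{equation}
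The second estimate follows by polarization from $w_{aa}-w_{bb}=w(u_a+u_b,u_a-u_b)$.

Take $z_1,\dots,z_r$ with $|\operatorname{Re}z_j-E|\le C/N$ and $c/N\le|\operatorname{Im}z_j|\le1$. At these points, both $N^{-1}\sum_a|g_a|$ and $N^{-2}\sum_a|g_a|^2$ are $O(\Lambda)$. Let $F=\prod_{j=2}^r(\sm(z_j)+b_0)$ for a fixed real $b_0$, and let $F_j$ be this product with the $j$th factor omitted. Apply \eqref{stein} to $Z=N^{-1}F\,(H-z_1)^{-1}$. The left side is $\E[(1+z_1\sm(z_1))F]$.

On the right side, the trace of an operator $T$ on $\V$ is $\sum_{a,b}\langle w_{ab},Tw_{ab}\rangle$. The derivative of the resolvent sends $w_{ab}$ to $-g_ag_bw_{ab}$, and $\nabla\sm=-N^{-1}\sum_bg_b^2w_{bb}$. So \eqref{flat} yields
\begin{equation}\label{loop}
\E\Big[\Big(\sm(z_1)^2+z_1\sm(z_1)+1+\frac{\sm'(z_1)}N\Big)F+\frac2{N^3}\sum_{j=2}^rF_j\sum_ag_a(z_1)g_a(z_j)^2\Big]\ =\ O\big(\E[\epsilon\Lambda^{r+1}]\big).
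\end{equation}

We use \eqref{loop} itself to bound $\Lambda$. Let $z_1=E+\mathrm i\eta$ with $1/N\le\eta\le1$, and take $F=\sm(z_1)^{n-2}\sm(\bar z_1)^n$ for a fixed $n\ge2$. Both $|\sm'|/N$ and $N^{-3}\sum_a|g_a|^3$ are at most $|\sm|$ at $z_1$. By Young's inequality,
\[
\E|\sm(E+\mathrm i\eta)|^{2n}\ \le\ C+C\,\E[\epsilon\Lambda^{2n}].
\]
A dyadic decomposition gives $\Lambda\le C+C\sum_\eta\operatorname{Im}\sm(E+\mathrm i\eta)$, where $\eta$ runs over the numbers $2^j/N\le1$ with $j\ge0$. Hence $\E\Lambda^{2n}\prec1+\E[\epsilon\Lambda^{2n}]$. Since $\Lambda\le N+1$, Proposition \ref{Pflat} gives
\[
\E[\epsilon\Lambda^{2n}]\ \le\ N^{-c/2}\,\E\Lambda^{2n}+O(N^{-1}).
\]
It follows that $\E\Lambda^{2n}\prec1$, and that the right side of \eqref{loop} tends to zero for every $r$.

Finally, put $\varrho=\pi\rho(E)$, $x_a=\varrho N(\lambda_a-E)$, $z_j=E+\zeta_j/(\varrho N)$ and $b_0=E/2$. Define
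\[
s_N(\zeta)\ =\ \frac{\sm(E+\zeta/(\varrho N))+E/2}{\varrho}\ =\ \frac{E}{2\varrho}+\sum_a\frac1{x_a-\zeta}.
\]
Then $\sm^2+E\sm+1=\varrho^2(s_N^2+1)$ and $\sm'/N=\varrho^2s_N'$. Replacing $z_1\sm$ by $E\sm$ in \eqref{loop} costs $\prec1/N$. After division by $\varrho^{r+1}$, \eqref{loop} becomes \eqref{microloop}, and Proposition \ref{BH} applies.
\end{proof}

\section{The Blip Regime}\label{Sblip}

For $\ell$ much larger than $N$, we compare $H$ with products of scalars. In this section $n=\ell+1$, and $o(\cdot)$ refers to the limit $n/N\to\infty$. Thus $\binom{N+n}{N}=e^{o(n)}$. Let $X_0$ be one more independent GOE matrix and put
\[
F\ =\ K_n(X_0,\dots,X_\ell)\ =\ \sqrt{\kappa_n/N}\,\langle X_0,H\rangle .
\]
For a unit vector $v\in\mathbb C^N$ let $B_v=\operatorname{Re}(vv^*)$. This matrix is positive semidefinite with trace $1$, so $|B_v|\le1$. We write $dv$ for the uniform probability measure on such vectors.

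\begin{lemma}\label{Lscalar}
There are functions $e_I$ of $(X_i)_{i\in I}$, with $\E e_I^2\le2^N$, such that for $s\in\{1,2\}$
\[
|F|^s\ \le\ e^{o(n)}\sum_{\substack{I\subseteq\{0,\dots,\ell\}\\1\le|I|\le N}}|e_I|^s\int\prod_{i\notin I}|\langle X_i,B_v\rangle|^s\,dv .
\]
\end{lemma}

\begin{proof}
Let $e_k(Y)$ and $h_k(Y)$ be the elementary and complete symmetric functions of the eigenvalues of $Y\in\V$. Newton's identities and Schur's lemma on $\operatorname{Sym}^r\mathbb C^N$ give
\[
\Tr Y^n=\sum_{k=1}^N(-1)^{k-1}k\,e_k(Y)h_{n-k}(Y),\qquad h_r(Y)=\binom{N+r-1}{r}\int\langle Y,B_v\rangle^r\,dv .
\]
Polarize, and let $e_I$ be the polarization of $e_{|I|}$ evaluated at $(X_i)_{i\in I}$. This proves the case $s=1$. There are $e^{o(n)}$ sets $I$, so Cauchy--Schwarz gives $s=2$.

The function $e_k$ is the sum of the principal $k\times k$ minors. On all real matrices, its polarization has $\binom Nk(k!)^2$ nonzero coefficients, each equal to $\pm1/k!$. Restriction to $\V$ does not increase its norm, so $\E e_I^2\le\binom Nk\le2^N$.
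\end{proof}

\begin{proof}[Proof of Theorem \ref{Tblip}]
The case $s=1$ gives $\E|F|\le e^{o(n)}(2/\pi)^{n/2}$. Since $\E|F|=\sqrt{2\kappa_n/(\pi N)}\,\E|H|$, $\kappa_n\ge1$ and $\frac12\log\frac\pi2>\frac15$, the first assertion follows.

For the second, let $\mathbb Q$ be the law of $(X_0,\dots,X_\ell)$ with density $F^2/\kappa_n$ relative to the Gaussian law. It is exchangeable. We find a distinguished direction under $\mathbb Q$, using that a standard Gaussian $g$ satisfies
\begin{equation}\label{cos}
\E\cos g=e^{-1/2},\qquad \E g^2\cos g=0 .
\end{equation}
Fix a small $\eta>0$ and an $\eta$-net $\mathcal N$ of the unit sphere of $\R^N$ with at most $(3/\eta)^N=e^{o(n)}$ points. We claim that
\begin{equation}\label{planted}
\mathbb Q\Big(\min_{u\in\mathcal N}\frac1n\sum_i\cos(u^TX_iu)>C\eta\Big)\ \longrightarrow\ 0 .
\end{equation}
Bound the density by Lemma \ref{Lscalar}. The vectors $v$ with $|B_v|^2\le1-\eta^2$ contribute at most $e^{o(n)}(1-\eta^2)^{n-N}$. For any other $v$, the top eigenvalue of $B_v$ exceeds $1-\eta^2$. So $B_v/|B_v|$ is within $C\eta$ of $uu^T$ for some $u\in\mathcal N$. Under the product law with densities $\langle X_i,B_v\rangle^2/|B_v|^2$, $i\notin I$, each $\cos(u^TX_iu)$ has mean $O(\eta)$ by \eqref{cos}. The indices in $I$ change the average by $o(1)$. Hoeffding's inequality bounds the probability of the event by $e^{-c\eta^2n}$, which outweighs the factors $e^{o(n)}$. This proves \eqref{planted}.

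Let $\hat u\in\mathcal N$ minimize the average of $\cos(u^TX_iu)$ over $1\le i\le n/2$. We apply exchangeability, Hoeffding's inequality without replacement and a union bound over $\mathcal N$. With $\mathbb Q$-probability tending to one, the averages over $1\le i\le n/2$ and over $n/2<i\le\ell$ are both within $\eta$ of the full average, for every $u\in\mathcal N$. The second half is exchangeable given the first, so
\[
\E_{\mathbb Q}\cos(\hat u^TX_\ell\hat u)\ \le\ C\eta+o(1).
\]

Write $H=\Phi X_\ell$ and $B=\hat u\hat u^T$. Both $\Phi$ and $B$ depend only on $X_1,\dots,X_{\ell-1}$. The operator $\Phi$ is self-adjoint because $K_n$ is symmetric, and $\E|\Phi|^2=N$. The marginal of $\mathbb Q$ on $X_1,\dots,X_\ell$ has density $|H|^2/N$. Decomposing $X_\ell$ along $B$ and using \eqref{cos}, we get
\[
\E_{\mathbb Q}\cos\langle X_\ell,B\rangle\ =\ \frac{e^{-1/2}}N\,\E\big(|\Phi|^2-|\Phi B|^2\big)\ =\ e^{-1/2}\Big(1-\frac{\E(\hat u^TH\hat u)^2}{N}\Big).
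\]
Thus $\E\|H\|^2\ge N(1-C\eta-o(1))$. Let $\eta\to0$, and recall that $\E\|H\|^2\le\E\Tr H^2=N$.
\end{proof}

Our constants $c_0$ and $C_0$ do not match, and two natural questions remain open.

\begin{question}
Is there a critical ratio $\ell/N$ separating the conclusion of Theorem \ref{Tglobal} from exponential decay of $H$? Do GOE local statistics persist up to it?
\end{question}

\begin{question}
When $\ell/N\to\infty$, does $\|H\|/|H|\to1$ in probability?
\end{question}

\section{Weyl Ordering of General Multilinear Forms}\label{Sforms}

\begin{proof}[Proof of Theorem \ref{Tforms}]
The matrix $H_P$ is linear in each Gaussian vector $(X_{i,j})_j$. So $\Gamma^I$, $\Gamma_i$ and $\overline\Gamma$ are defined as before, and \eqref{stein} holds. The covariance \eqref{cov} is unchanged. In \eqref{wick}, the weight $W(\pi)$ is multiplied by the contraction of $2m$ copies of $P$ along $\pi$. This factor is $1$ for constant assignments. It has absolute value at most $1$ in general, by Cauchy--Schwarz, since no copy is contracted with itself. We bounded \eqref{wick} term by term, so Lemmas \ref{Lcond} and \ref{Lflat} and the fourth moment bound remain valid.

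For the terms $|I|=1$ in Proposition \ref{Pflat}, contract two copies of $P$ in all legs except the $i$th. This gives a positive semidefinite $d_i\times d_i$ matrix of trace $1$. An orthogonal change of the variables $(X_{i,j})_j$ makes it diagonal. Then $\sum_i\Gamma^{\{i\}}$ is a convex combination of operators, each distributed as the corresponding sum for $H$. Its bound follows from Minkowski's inequality.

For $\ell\le N^{\delta_0}$, Appendix \ref{App} uses only the properties of the coefficient tensor listed in its first paragraph. These hold for $H_P$. The sole change is that each constant block there is tensored with a matrix formed from the entries of $P$, whose operator norm is at most $|P|=1$.
\end{proof}

\appendix
\section{The Planar Range}\label{App}

We prove Theorems \ref{Tmoments} and \ref{Tglobal} when $\ell\to\infty$ and $\ell\le N^{\delta_0}$. The argument combines the contraction bounds familiar from Wigner chaos \cite{KNPS} with the encoding of walks in \cite{FK,Vu}. Let $\widehat S=S/\sqrt{\ell!(N/2)^\ell}$. As a polynomial in the matrices $\sqrt{2/N}X_i$, it has the coefficient tensor $f$ equal to $1/\sqrt{\ell!}$ on permutations and $0$ elsewhere. This is a symmetric unit tensor, and contracting two of its legs gives zero. Viewed as a matrix from $p$ legs to the other $\ell-p$, it is a direct sum of constant $p!\times(\ell-p)!$ blocks, so its operator norm is at most $\binom\ell p^{-1/2}$.

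Consider the expectation of a product of $T\in\{1,2\}$ normalized traces, containing $2m$ factors $\widehat S$ in total. Wick's formula gives a sum over oriented pairings of $2m\ell$ steps. Each term describes $T$ closed walks which together traverse twice each edge of a graph with $m\ell$ edges and, say, $V$ vertices. Its value is $N^{-g}\omega$, where $g=m\ell+T-V$ and $\omega$ is a contraction of $2m$ copies of $f$. We may assume that no two steps of the same factor are paired. Let $p_r$ count the steps of the $r$th factor that are paired with earlier steps. Contracting the factors in order gives
\[
|\omega|\ \le\ \prod_{r=1}^{2m}\binom\ell{p_r}^{-1/2}.
\]

We claim that at most $(Cm\ell)^{Cg}$ terms have given $g$ and $(p_r)$. Say that the first traversal of an edge opens it and the second closes it. Call an opening step, or the start of the second walk, exceptional if it arrives at a vertex already visited. There are exactly $g$ of these. Call a closing step exceptional if it leaves a vertex with at least two open edge-ends.

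To count the latter, let $\deg y$ be the number of open edge-ends at $y$, plus one if $y$ is the current vertex, plus one if $y$ is the start of the current walk. This number is even. The quantity $\sum_y(\frac12\deg y-1)_+$ starts at zero. It increases, by at most one, only at the $g$ exceptional arrivals, and it decreases by one at each exceptional closing. So there are at most $g$ exceptional closings.

Record the positions of all exceptional events and the vertices or edge-ends they choose. Within a factor, an ordinary opening cannot be followed by a closing, since the two steps would be paired. So if we cut the factors after the exceptional openings, each piece consists of closings followed by openings. The pattern of openings and closings is thus determined by $(p_r)$ and at most $g$ further integers. These data determine the walks, which proves the claim.

Put $b_\ell=\sum_{p=0}^\ell\binom\ell p^{-1/2}=2+o(1)$. The terms with a given $g$ contribute at most $b_\ell^{2m}((Cm\ell)^C/N)^g$. Choose $\delta_0$ so that $(Cm\ell)^C/N\to0$ whenever $m\le2\log^2N$ and $\ell\le N^{\delta_0}$.

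For fixed $m$, only $g=0$ survives. When $T=1$, the terms with $g=0$ and every $p_r\in\{0,\ell\}$ correspond to the noncrossing pairings of the factors, and each equals $1$. The other terms with $g=0$ contribute at most $b_\ell^{2m}-2^{2m}\to0$. So the expected moments converge to those of the semicircle, and $H=(1+o(1))\widehat S$. When $T=2$, the walks with $g=0$ are vertex-disjoint and their contribution factors. Hence the variances of the moments tend to zero.

Finally, take $T=1$ and $m=\lceil\log^2N\rceil$. Then $\E\|\widehat S\|^{2m}\le2Nb_\ell^{2m}$. This gives $\|H\|\le2+o(1)$ in probability and $\E\|H\|^2=O(1)$, which completes the proof. In the normalization of \cite{B+}, the spectral edges of the $\ell$-anticommutator in this range are therefore at $\pm(2+o(1))\sqrt{\ell!}\,N^{\ell/2}$.

\end{document}
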